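# Tight Randomness Bounds for Stackelberg Equilibrium in Large Perfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stackelberg leader randomizes in order to pay the follower just enough. In perfect information games, the optimal Stackelberg extensive-form correlated equilibrium (SEFCE) may randomize at every move and reach exponentially many leaves. We determine how much of this is needed to come within $\epsilon$ of the optimum while keeping incentive compatibility exact. With leader payoffs in $[0,1]$ and follower payoffs in $\{0,\dots,W\}$, the worst-case number of random bits is, up to absolute constants,

$$
K(W,\epsilon)=\begin{cases}\epsilon^{-2}\ln^2(eW\epsilon)&\text{if }W\epsilon\ge1,\\ W^2\ln\big(e/(W\epsilon)\big)&\text{if }W\epsilon<1.\end{cases}
$$

The upper bound uses public fair coins and is independent of the size of the game. The lower bound applies to the number of leaves reached, so supports of size $2^{\Theta(K)}$ are necessary and sufficient. We also show that in succinct games with known grim and altruistic values, approximating the leader's payoff to a fixed small accuracy is NP-complete for bounded $W$, and PSPACE-hard when payoffs are written in binary.

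## 1 Introduction

In a zero-sum or cooperative game of perfect information, optimal play follows a single path, however large the tree is. Optimal commitment in a general-sum game is different. The leader keeps its promises to the follower only in expectation, and each outcome of a lottery may carry a new promise that requires another lottery.

Ling, Kolter and Fang (2023) approximate SEFCE in games too large to traverse by learning *Enforceable Payoff Frontiers* (EPFs). The strategy extracted from an EPF mixes between at most two actions per state, so in a game of depth $D$ it can reach $2^D$ leaves. Their appendix interprets SEFCE by placing a binary signaling vertex before every follower move. This raises a question: how many of these lotteries and signals does the leader actually need?

In this paper, we answer it up to constant factors. Specifically, we (i) give an $\epsilon$-optimal, exactly incentive compatible commitment that flips $O(K(W,\epsilon))$ public fair coins, whatever the depth and branching factor, (ii) construct games in which every such commitment reaches $2^{\Omega(K(W,\epsilon))}$ leaves, and (iii) show that the precision of the follower's payoffs changes the complexity of solving large games from NP-complete to PSPACE-hard. For example, $b$-bit follower payoffs with $b\ge2\log_2(1/\epsilon)$ require $\Theta(b^2/\epsilon^2)$ random bits.

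## 2 Preliminaries and Notation

A game $\mathsf G$ is a finite tree without chance moves. Each internal state $s$ has children $\mathcal C(s)$ and belongs to the leader $\mathsf P_1$ or the follower $\mathsf P_2$. Each leaf $\ell$ has payoffs $r_1(\ell)\in[0,1]$ and $r_2(\ell)\in\{0,\dots,W\}$. For a behavioral strategy pair $\pi$, let $R_i(s;\pi)$ be the expected payoff of $\mathsf P_i$ from $s$. We omit $s$ at the root. The *support* of $\pi$ is the set of leaves it reaches with positive probability.

The *grim value* $\underline V(s)$ is the follower's minimax payoff from $s$. The *altruistic value* $\overline V(s)$ is the largest follower payoff beneath $s$.

### 2.1 Stackelberg Extensive-Form Correlated Equilibrium

The leader recommends each follower move when it is due, and answers any deviation with the pure grim strategy. If the parent of $s$ belongs to the follower, let $\tau(s)$ be the largest grim value among the siblings of $s$. Otherwise, or if there are no siblings, let $\tau(s)=-\infty$.

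**Definition 1.** A pair $\pi$ is *incentive compatible* (IC) if $R_2(s;\pi)\ge\tau(s)$ at every state it reaches. Let $\mathsf{OPT}$ be the largest $R_1(\pi)$ over IC pairs. A pair is *$\epsilon$-optimal* if it is IC and $R_1(\pi)\ge\mathsf{OPT}-\epsilon$.

The *altruistic path* from $s$ always moves to a child of largest $\overline V$. It pays the follower $\overline V(s)$ and satisfies every constraint beneath $s$. Ling et al. also impose the constraints at unreached states. This makes no difference, since altruistic play can be prescribed there.

### 2.2 Measuring Randomness

**Definition 2.** A *scheme* may hold public binary lotteries during play. Its moves, its recommendations, and the timing and bias of its lotteries are deterministic functions of the earlier moves and lottery outcomes. It is IC if, whenever it selects a move into $s$, the follower's expected payoff given everything observed so far is at least $\tau(s)$. A *$k$-coin scheme* holds at most $k$ lotteries in any play, all of them fair.

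Averaging an IC $k$-coin scheme over its coins gives an IC pair with support at most $2^k$. A leader with $k$ private random bits also reaches at most $2^k$ leaves. Lower bounds on support therefore cover both public and private randomness.

We often use the following *replacement principle*. Suppose the continuation of an IC scheme at some history is replaced by an IC continuation that gives the follower at least as much in expectation. Then the scheme stays IC, because no earlier conditional expectation of the follower's payoff decreases.

### 2.3 Related Work

Letchford and Conitzer (2010) and Bošanský et al. (2017) show that two actions per state suffice for optimal commitment in trees. The resulting support bound $2^D$ is the best earlier bound we know of. Zhang, Cheng and Conitzer (2023) compute SEFCE in polynomial time in acyclic stochastic games. The martingale Tchakaloff theorem of Beiglböck and Nutz (2014) reduces supports while preserving conditional expectations, again with a bound exponential in the horizon.

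In normal-form games, sampling gives approximate equilibria with support polynomial in $1/\epsilon$ (Althöfer 1994; Lipton, Markakis and Mehta 2003). Collina, Arunachaleswaran and Kearns (2023) sample and then repair incentives in finitely repeated Stackelberg games. Budinich and Fortnow (2011) and Hubáček, Naor and Ullman (2016) bound the randomness needed for Nash equilibria of repeated games. There, randomness hides simultaneous moves, whereas here it serves only to keep promises.

## 3 Review: Extracting Strategies from EPFs

The EPF $U_s(\mu)$ is the largest leader payoff from $s$ over pairs that are IC beneath $s$ and give the follower $\mu$. It is concave and piecewise linear, and it satisfies (Bošanský et al. 2017)

$$
U_s=\bigwedge_{s'\in\mathcal C(s)}U_{s'}\triangleright\tau(s').
$$

Here $\bigwedge$ is the upper concave envelope and $\triangleright\,\tau$ discards the part to the left of $\tau$. We count endpoints as knots. Every knot of the envelope is a knot of one of its arguments, and truncation adds a knot only at $\tau$. By induction, all knots lie at integers.

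**The exact scheme.** Start at the root, promising a knot $\mu$ that maximizes $U_{\rm root}$. Suppose play arrives at $s$ with an integer promise $\mu$. If $\mu$ is not a knot of $U_s$, hold a lottery of mean $\mu$ between the two adjacent knots. Once the promise $\mu$ is a knot, move to a child $s'$ with $\mu\ge\tau(s')$ and $U_{s'}(\mu)=U_s(\mu)$. This scheme is IC and optimal, but it may hold a lottery at every step.

## 4 Challenges in Reducing Randomness

**Sampling breaks promises.** Suppose we sample a few leaves from an optimal SEFCE and play their empirical distribution. Payoffs at the root are roughly preserved. But once a sampled path separates from the others, the follower knows which leaf is coming, and deviates if that leaf is poor.

**Long shots.** A lottery that awards a prize with tiny probability hardly changes the leader's expected payoff. Yet dropping it violates a binding constraint, and one play may contain very many such lotteries. We need a measure of progress that every lottery advances with constant probability.

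**Accumulating losses.** Rounding each lottery at a small cost gives an error proportional to the number of lotteries. To reach the correct rate, we charge these costs to the variance of the continuation payoffs, which is bounded over the whole game.

## 5 Few Coins with Performance Guarantees

**Theorem 1 (Upper bound).** *For every integer $W\ge1$ and every $\epsilon\in(0,1]$, every game has an IC $k$-coin scheme with leader payoff at least $\mathsf{OPT}-\epsilon$ and $k=O(K(W,\epsilon))$.*

We describe the main construction, for $W\epsilon\ge1$. The proof is in Appendix A.

The scheme maintains a nondecreasing *price* on the follower's payoff. This device comes from recursive contracts (Marcet and Marimon 2019) and corresponds to the evaluation directions of Zhang et al. (2023). We restrict prices to a finite ladder and make every lottery climb it with probability at least $1/3$. A concave bonus pays for the rounding, in the manner of Burkholder's method for martingale inequalities (see Beiglböck and Nutz 2014).

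**Prices and scores.** Divide the follower's payoffs, and hence $\tau$ and $\overline V$, by $W$. Write payoff pairs as $p=(x,y)\in[0,1]^2$, with $x$ for the follower. Set

$$
B=\ln(eW\epsilon),\qquad\kappa=\epsilon/2,\qquad\delta=\epsilon^2/(144B).
$$

Let $u_0=1$ and

$$
\delta_j=\max\Big\{\delta,\frac{\kappa u_j}{18W}\Big\},\qquad u_{j+1}=(1+\delta_j)u_j,\qquad\lambda_j=u_j-1.
$$

The top level $J$ is the first index with $\lambda_J\ge2W$. The *score* of $p$ at level $j$ is

$$
F_j(p)=g(p)+\lambda_jx,\qquad\text{where}\quad g(p)=y+\kappa\,[x(1-x)+y(1-y)].
$$

**Backward pass.** Call $s$ *feasible* if $\overline V(s)\ge\tau(s)$. Every internal state has a feasible child. For $0\le j\le J$ we define a point $p_{s,j}$ for leaving $s$ and, if $s$ is feasible, a point $q_{s,j}$ for entering it.

1. At a leaf, $p_{s,j}$ is the payoff pair. Elsewhere, $p_{s,j}$ maximizes $F_j$ over all $q_{s',i}$ with $s'\in\mathcal C(s)$ feasible and $i\ge j$.
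2. If $x(p_{s,j})\ge\tau(s)$, set $q_{s,j}=p_{s,j}$.
3. Otherwise, let $i\ge j$ be the first index with $x(p_{s,i+1})\ge\tau(s)$, and set $q_{s,j}=(1-t)p_{s,i}+t\,p_{s,i+1}$.
   - If $i>j$, choose $t$ so that $x(q_{s,j})=\tau(s)$.
   - If $i=j$, choose $t$ so that $x(q_{s,j})=\max\{\tau(s),m\}$. Here $m$ is the midpoint of $x(p_{s,i})$ and $x(p_{s,i+1})$, rounded down to a multiple of $1/W$.

The last case deliberately overpays the follower. This is what removes long shots.

**The ladder scheme.** Enter the root at level $0$. On entering $s$ at level $j$, if Step 3 applies, hold a lottery that sets the level to $i+1$ with probability $t$ and to $i$ otherwise. Then move to the child and level selected by Step 1 for the current level.

Informally, there are about $B/\delta$ lotteries, and each loses about $\delta$ times the distance by which it moves the continuation payoffs. A bounded martingale travels an expected distance $O(\sqrt{B/\delta})$ in that many steps. The total loss is thus about $\sqrt{B\delta}$, which is of order $\epsilon$.

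## 6 Games That Force Randomization

**Walk.** The parameters are $h\in(0,1/10]$, $\delta\in(0,1]$ and positive integers $T,w$ with

$$
(1+\delta)^T\le wh/2.\tag{1}
$$

For $0\le t<T$, put

$$
\lambda_t=\frac2w(1+\delta)^t,\qquad\xi_t=\lceil h/\lambda_t\rceil,\qquad h_t=\lambda_t\xi_t.
$$

By (1), $h\le h_t\le2h$. Start from $X_0=Y_0=0$. Round $t$ has three steps.

1. The follower *quits* or stays. Quitting pays the leader $0$ and the follower $w+X_t$.
2. The follower picks a sign $\zeta_t=\pm1$. This gives $X_{t+1}=X_t+\zeta_t\xi_t$ and $Y_{t+1}=Y_t+\zeta_th_t$.
3. The leader *punishes* or continues. Punishing pays both players $0$.

After Step 3 the game ends if $t+1=T$ or $|Y_{t+1}|\ge8/5$. The leader then gets $\frac12-\frac18Y_{t+1}$ and the follower gets $w+X_{t+1}$.

We always have $|Y_t|\le2$. Since $X_t=\sum_{r<t}(Y_{r+1}-Y_r)/\lambda_r$ and $1/\lambda_r$ decreases, summation by parts gives $|X_t|\le2/\lambda_0=w$. So follower payoffs lie in $\{0,\dots,2w\}$.

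The *fair strategy* never quits or punishes, and recommends uniform signs. It makes $X$ and $Y$ martingales, so it is IC and earns the leader $1/2$. The rate $\lambda_t$ at which the leader pays the follower worsens over time. Favoring $+1$ therefore gives payoff away, while favoring $-1$ creates a debt that must be repaid at a worse rate.

**Theorem 2 (Lower bound).** *There are absolute constants $W_0,\epsilon_0>0$ such that the following holds for all integers $W\ge W_0$ and all $\epsilon\in(0,\epsilon_0]$. Some instance of Walk has follower payoffs in $\{0,\dots,W\}$ and depth $O(K(W,\epsilon))$, and each of its $\epsilon$-optimal pairs has support $2^{\Omega(K(W,\epsilon))}$.*

Taking $\epsilon=\epsilon_0$ shows that the exponent in the bound $2^D$ is tight up to a constant, even at constant accuracy and with $O(\sqrt D)$-bit follower payoffs.

The proof (Appendix B) counts sign sequences of full length. Suppose the leader sends at most $k$ binary signals of any bias, and the follower responds with a pure strategy. Then at most $2^k$ such sequences occur, however the leader mixes in Step 3. So $\Omega(K)$ signaling vertices are needed on some play, even if mixing at the leader's own states is free.

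**Games too large to traverse.** The main guarantee of Ling et al. assumes that $\underline V$ and $\overline V$ are known. Our results show how much difficulty remains under this assumption. A *succinct game* is a binary tree with a depth bound given in unary. Circuits map each move sequence to its owner or payoffs, and to $\underline V$ and $\overline V$, which are promised to be correct. The problem $\mathrm{Gap}_\epsilon$ is to distinguish $\mathsf{OPT}\ge v$ from $\mathsf{OPT}\le v-\epsilon$.

**Theorem 3 (Complexity).** *(i) For fixed $W$ and $\epsilon\in(0,1)$, the promise problem $\mathrm{Gap}_\epsilon$ is NP-complete. (ii) For follower payoffs written in binary, $\mathrm{Gap}_\epsilon$ is PSPACE-hard at $\epsilon=10^{-5}$.*

With chance moves, PSPACE-hardness is classical (Papadimitriou 1985). In part (ii) there are no chance moves, and the incentive constraints force the leader to supply the randomness. The proof is in Appendix C.

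## 7 Conclusion

The randomness needed for near-optimal commitment is governed by the accuracy and by the precision of the follower's payoffs, and we determined its order. We have not optimized the constants. The absence of chance is essential to Theorem 1, since chance moves over follower payoffs $0$ and $1$ can simulate any precision.

## A Proof of Theorem 1

### A.1 Preliminaries

In A.1–A.3 we assume $W\epsilon\ge1$ and use the notation of Section 5. We also allow $\tau(\mathrm{root})$ to be any multiple of $1/W$ that is at most $\overline V(\mathrm{root})$, with $\mathsf{OPT}$ subject to this extra constraint.

Let $u_*=18W\delta/\kappa=W\epsilon/(4B)$. Call an index $i<J$ *low* if $u_i<u_*$, and *high* otherwise.

Low indices have $\delta_i=\delta$ and $u_i=(1+\delta)^i<W\epsilon$. Their number is at most $1+2\ln(W\epsilon)/\delta\le2B/\delta$.

High indices have $\delta_i=\kappa u_i/(18W)\le1$, so

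$$
\frac1{u_i}-\frac1{u_{i+1}}=\frac{\delta_i}{u_i(1+\delta_i)}\ge\frac{\kappa}{36W}.
$$

These differences sum to at most $1/u_*$, so there are at most $2/\delta$ high indices.

Let $\varphi_j$ be $9\delta^2/\kappa$ times the number of low indices $i\ge j$. Then

$$
J\le\frac{4B}\delta=\frac{576B^2}{\epsilon^2},\qquad\varphi_J=0,\qquad\varphi_0\le\frac{18\delta B}\kappa=\frac\epsilon4.\tag{2}
$$

On $[0,1]^2$, the function $g$ is $2$-Lipschitz in the Euclidean norm and satisfies $y\le g\le y+\kappa/2$. Moreover,

$$
g\big((1-t)p+tp'\big)=(1-t)g(p)+t\,g(p')+\kappa t(1-t)\|p-p'\|^2.\tag{3}
$$

### A.2 The Ladder Scheme Is Approximately Optimal

**Lemma 1.** *The backward pass is well defined, and all its $x$-coordinates are multiples of $1/W$. Let $(X,Y)$ be the payoff from $s$ of a pair that is IC beneath $s$. For every $j$:*

*(a) $Y+\lambda_jX\le F_j(p_{s,j})+\varphi_j$.*

*(b) If $X\ge\tau(s)$, then $Y+\lambda_jX\le F_j(q_{s,j})+\varphi_j$.*

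*Proof.* We use induction from the leaves. At a leaf, (a) follows from $g\ge y$. At an internal state, $(X,Y)$ is a convex combination of payoffs from feasible children, and (b) applies to each of them. Step 1 then gives (a). Every step preserves the property that $x$ is a multiple of $1/W$.

Now let $s$ be feasible and write $\tau=\tau(s)$. Applying (a) at level $J$ to the altruistic path gives

$$
\overline V(s)-x(p_{s,J})\le(1+\kappa/2)/\lambda_J<1/W.
$$

Hence $x(p_{s,J})\ge\overline V(s)\ge\tau$, so the index $i$ in Step 3 exists.

In Step 2, (b) is the same as (a). In Step 3, write $p^-=p_{s,i}$, $p^+=p_{s,i+1}$ and $q=q_{s,j}$. Let $x^-$, $x^+$ and $\bar x$ be their first coordinates, so that $x^-<\tau\le\bar x\le x^+$. Put $\Delta=x^+-x^-\ge1/W$ and $d=\|p^+-p^-\|$. We need three facts.

First, $p^+$ was a candidate when $p^-$ was chosen. Thus $\lambda_i\Delta\le g(p^-)-g(p^+)\le2d$. Together with $\Delta\le d$, this gives

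$$
u_i\Delta\le3d.\tag{4}
$$

Second,

$$
x^+-\tau\le2(1-t)\Delta.\tag{5}
$$

Indeed, if $\bar x=\tau$, the left side equals $(1-t)\Delta$. Otherwise $\bar x=m$, so $t\le1/2$.

Third, $\lambda_i(\bar x-\tau)=\lambda_j(\bar x-\tau)$, because $i=j$ or $\bar x=\tau$.

Let $Z=Y+\lambda_j(X-\tau)$. Since $X\ge\tau$ and $j\le i$, part (a) at levels $i$ and $i+1$ gives

$$
Z\le g(p^-)+\lambda_i(x^--\tau)+\varphi_i,\qquad Z\le g(p^+)+\lambda_{i+1}(x^+-\tau)+\varphi_{i+1}.
$$

Average these with weights $1-t$ and $t$. Using (3), the three facts, and $\lambda_{i+1}-\lambda_i=\delta_iu_i$, we get

$$
Z\le g(q)+\lambda_j(\bar x-\tau)+\varphi_i+t\big[(1-t)(6\delta_id-\kappa d^2)-(\varphi_i-\varphi_{i+1})\big].
$$

If $i$ is low, then $6\delta d-\kappa d^2\le9\delta^2/\kappa=\varphi_i-\varphi_{i+1}$. If $i$ is high, then (4) gives $6\delta_i=\kappa u_i/(3W)\le\kappa d$. In both cases the bracket is nonpositive. Since $\varphi_i\le\varphi_j$, part (b) follows. ∎

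By construction, entering $s$ at level $j$ has expected payoff $q_{s,j}$, and $x(q_{s,j})\ge\tau(s)$. So the ladder scheme is IC. Since $\lambda_0=0$, part (b) at the root and (2) show that its leader payoff is at least

$$
\mathsf{OPT}-\kappa/2-\varphi_0\ge\mathsf{OPT}-\epsilon/2.
$$

### A.3 Few Lotteries Are Held

**Lemma 2.** *Some IC scheme holds at most $M=6\lceil576B^2/\epsilon^2\rceil$ lotteries in every play and earns at least $\mathsf{OPT}-3\epsilon/4$.*

*Proof.* The level never decreases. A lottery with $i>j$ always raises it, and one with $i=j$ raises it with probability $t$. In the latter case, let $a=W(x^+-x^-)$. If $a=1$, then $\tau=x^+$ and $t=1$. If $a\ge2$, then $t\ge\lfloor a/2\rfloor/a\ge1/3$.

The level can rise at most $J\le M/6$ times. By Hoeffding's inequality, more than $M$ lotteries are called for with probability at most

$$
\Pr[\mathrm{Bin}(M,1/3)\le M/6]\le e^{-M/18}\le\epsilon/4.
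$$

In that event, follow the altruistic path instead of holding lottery $M+1$. The replacement principle preserves IC, and the leader loses at most $\epsilon/4$. ∎

### A.4 From Lotteries to Fair Coins

**Lemma 3.** *An IC scheme with at most $M$ lotteries per play can be turned into an IC $4M$-coin scheme, at a cost of at most $e^{-M/2}$ to the leader.*

*Proof.* We use the standard simulation of a biased coin (Knuth and Yao 1976). For a bias with binary expansion $0.t_1t_2\ldots$, flip coins until the $l$-th flip differs from $t_l$, and output $t_l$. Each flip ends the lottery with probability $1/2$. Moves occur only between lotteries, when the flips reveal nothing about the future beyond the lottery outcomes. So the simulated scheme is IC.

More than $4M$ flips are called for with probability at most $\Pr[\mathrm{Bin}(4M,1/2)<M]\le e^{-M/2}$. In that event, switch to the altruistic path and apply the replacement principle. ∎

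### A.5 Combining the Two Regimes

If $W\epsilon\ge1$, Lemmas 2 and 3 prove the theorem, since $e^{-M/2}\le\epsilon/4$.

If $W\epsilon<1$, return to integer payoffs and run the exact scheme of Section 3. Its promise is a martingale in $[0,W]$. Each lottery splits an integer $\mu$ into integers $\mu^-<\mu<\mu^+$, and so has conditional variance $(\mu-\mu^-)(\mu^+-\mu)\ge1$. From any history, the expected number of further lotteries is therefore at most $W^2/4$.

Let $H=\lceil\log_2(2/(W\epsilon))\rceil$. By Markov's inequality, applied to $H$ successive blocks of $4W^2$ lotteries, more than $4W^2H$ lotteries are called for with probability at most $2^{-H}$.

If this happens, say at state $s$ with promise $\mu$, switch to the scheme of Lemma 2 for the subgame at $s$, with root threshold $\mu$ and accuracy $1/W$. It gives the follower at least $\mu$ and the leader at least $U_s(\mu)-1/W$. The combined scheme is IC and loses at most $2^{-H}/W\le\epsilon/2$. It holds at most

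$$
M=4W^2H+3456W^2=O(K(W,\epsilon))
$$

lotteries. Lemma 3 costs a further $e^{-M/2}\le e^{-2W^2H}\le2^{-H}/W\le\epsilon/2$. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

Fix an IC pair in Walk. Let $N$ be the number of signs chosen, so that $\{t<N\}$ is the event that Step 2 of round $t$ is reached. On this event, condition on the state at that step and define the *bias* and the *slack*

$$
b_t=\mathbb E[\zeta_t\mid\text{state}],\qquad S_t=\mathbb E[X_N-X_t\mid\text{state}].
$$

Set both to zero when $t\ge N$. The follower's final payoff is at most $w+X_N$, and quitting would have paid $w+X_t$. Hence IC implies $S_t\ge0$.

Let $A_t$ be any function of the state at Step 2 of round $t$, with $A_{-1}=0$. Summation by parts gives

$$
\mathbb E\sum_{t<N}A_t\xi_t\zeta_t=\mathbb E\sum_{t<N}(A_t-A_{t-1})(X_N-X_t)=\sum_t\mathbb E[(A_t-A_{t-1})S_t].\tag{6}
$$

### B.2 Near-Optimal Play Is Fair and Lasts Long

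**Lemma 4.** *Every IC pair in Walk has $R_1\le1/2$. If $R_1\ge1/2-\epsilon$, then*

$$
\text{(a)}\quad\sum_t\mathbb E|b_t|\le\frac{32\epsilon}{\delta h},\qquad\qquad\text{(b)}\quad\Pr[N=T]\ge e^{-4h^2T}-52\epsilon\Big(1+\frac h\delta\Big).
$$

*The same holds if payoff-irrelevant leader moves are inserted before each round.*

*Proof.* Let $\alpha$ be the probability that play ends by quitting or punishment. Since $\frac12-\frac18Y_N\ge\frac14$, we have

$$
R_1\le\tfrac12-\tfrac18\mathbb EY_N-\tfrac14\alpha.
$$

Put $\sigma=\sum_t\lambda_t\mathbb ES_t\ge0$. Taking $A_t=\lambda_t$ in (6), and using $A_t-A_{t-1}\ge\delta\lambda_t/2$, gives $\mathbb EY_N\ge\delta\sigma/2$. Hence $R_1\le1/2$. If $R_1\ge1/2-\epsilon$, then

$$
\sigma\le16\epsilon/\delta,\qquad\alpha\le4\epsilon.\tag{7}
$$

For (a), on $\{t<N\}$ we have $S_t=\xi_tb_t+\mathbb E[S_{t+1}\mid\text{state}]$. Therefore

$$
h\,\mathbb E|b_t|\le\lambda_t\xi_t\mathbb E|b_t|\le\lambda_t(\mathbb ES_t+\mathbb ES_{t+1}).
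$$

Since $\lambda_t$ increases and $S_T=0$, the right side sums to at most $2\sigma$. Now apply (7).

For (b), we use the classical cosine martingale of a random walk. Let $c_t=\prod_{r<t}(\cos h_r)^{-1}$ and $\Gamma=e^{4h^2T}$. As $\cos z\ge e^{-z^2}$ for $|z|\le1/5$, we have $c_t\le\Gamma$. The addition formula gives

$$
c_{t+1}\cos Y_{t+1}=c_t\cos Y_t-A_t\xi_t\zeta_t,\qquad\text{where}\quad A_t=\lambda_t\cdot c_t\cdot\frac{\tan h_t}{h_t}\cdot\sin Y_t.
$$

The third factor of $A_t$ lies in $[1,1+2h^2]$. Between rounds $t-1$ and $t$, the four factors change by at most $\delta\lambda_t$, $2h^2\Gamma$, $2h^2$ and $2h$, respectively. Also $A_0=0$. Hence

$$
|A_t-A_{t-1}|\le1.02\,\lambda_t\Gamma(\delta+4h^2+2h)\le3\lambda_t\Gamma(\delta+h).
$$

By (6) and (7),

$$
\mathbb E[c_N\cos Y_N]\ge1-48\Gamma\epsilon(1+h/\delta).
$$

If $N<T$ and nobody quit or punished, then $8/5\le|Y_N|\le2$, so $\cos Y_N<0$. The left side is therefore at most $\Gamma(\Pr[N=T]+\alpha)$, and (b) follows.

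No step used anything about the history other than $X_t$ and $Y_t$, so inserted leader moves do not affect the argument. ∎

### B.3 Counting Leaves

Take integers $n\ge10$ and $L\ge1$, and a real $\beta\in[1,n]$. Set $h=1/n$, $T=Ln^2$, $\delta=\beta/T$ and $w=\lfloor W/2\rfloor$. Suppose that

$$
2ne^\beta\le w,\qquad\theta:=\epsilon Ln/\beta\le e^{-4L}/512.\tag{8}
$$

The first condition implies (1).

Consider an $\epsilon$-optimal pair. Since $h/\delta=Ln/\beta\ge1$, Lemma 4(b) gives $\Pr[N=T]\ge e^{-4L}-104\theta$. By Lemma 4(a) and Markov's inequality, the probability that more than $T/2$ rounds have $|b_t|>1/2$ is at most $128\epsilon/(\delta hT)\le128\theta$.

So with probability at least $e^{-4L}/2$, all $T$ signs are chosen and at least $T/2$ of them have $|b_t|\le1/2$. The earlier signs determine the state at Step 2, so each such sign sequence has probability at most $(3/4)^{T/2}$. Since $4L\le T/25$, the number of these sequences is at least

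$$
\tfrac12e^{-4L}(4/3)^{T/2}\ge\tfrac12e^{T/10}.
$$

They lead to distinct leaves, and the game has depth $3T$.

### B.4 Choosing the Parameters

It remains to satisfy (8) with $T=\Theta(K(W,\epsilon))$. Let $c=e^{-5}/512$, $W_0=10/c$ and $\epsilon_0=c/20$.

**Case 1: $W\epsilon\ge1$.** Take $L=1$, $\beta=1+\frac12\ln(W\epsilon)$ and $n=\lfloor c\beta/\epsilon\rfloor\ge10\beta$. Then $\theta\le c\le e^{-4}/512$. Since $\beta\le\sqrt{W\epsilon}$ and $e^\beta=e\sqrt{W\epsilon}$, we get $2ne^\beta\le2ecW\le w$. Finally, $T=n^2=\Theta(\epsilon^{-2}\ln^2(eW\epsilon))$.

**Case 2: $W\epsilon<1$.** Take $\beta=1$, $n=\lfloor cW\rfloor\ge10$ and $L=1+\lfloor\frac15\ln(1/(W\epsilon))\rfloor$. Then $2ne\le w$, and $\theta e^{4L}\le cW\epsilon\,e^{5L}\le ce^5=1/512$. Finally, $T=Ln^2=\Theta(W^2\ln(e/(W\epsilon)))$. ∎

## C Proof of Theorem 3

**Part (i).** Apply Theorem 1 with accuracy $\epsilon/2$. The certificate lists $2^k$ leaves, one for each coin string. For every state $s$ on a listed path, the verifier checks that the listed leaves beneath $s$, counted with multiplicity, have average follower payoff at least $\tau(s)$. It also checks that the average leader payoff exceeds $v-\epsilon$.

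A list that passes defines an IC pair of value above $v-\epsilon$, and such a list exists when $\mathsf{OPT}\ge v$. For NP-hardness, let the leader choose a truth assignment and receive $1$ if it satisfies a given formula and $0$ otherwise. The follower always receives $0$.

**Part (ii).** Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir 1992). Fix an input. By padding, we may assume that the protocol consists of $q$ stages, each a prover message followed by one coin.

Take Walk with $n=120q$, $h=1/n$, $T=n^2$, $\delta=1$ and $w=n2^{T+1}$. Then (1) holds, $\xi_t=2^{T-t}$ and $h_t=h$. Before each round, the leader writes a prover message bit by bit. The signs serve as the verifier's coins, so a full play contains $T/q=120n$ consecutive runs of the protocol. The leader's new payoff is the average of its Walk payoff and the indicator that no completed run was rejected.

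Both value functions are computable in polynomial time. The grim value is $0$ at Steps 2 and 3, and $w+X_t$ at the other internal states of round $t$. The altruistic value is obtained by always continuing with sign $+1$, because $\xi_t>\sum_{r>t}\xi_r$.

If the input is in the language, the fair strategy with honest messages earns $3/4$.

Now suppose the input is not in the language, but some IC pair earns at least $3/4-\epsilon$. By Lemma 4 its Walk payoff is at most $1/2$, so the probability of a rejection is at most $2\epsilon$. Its Walk payoff is also at least $1/2-2\epsilon$. With $\epsilon=10^{-5}$, Lemma 4 gives

$$
\sum_t\mathbb E|b_t|\le n,\qquad\Pr[N=T\text{ and no rejection}]\ge e^{-4}-117\epsilon\ge\tfrac1{60}.
$$

Call a run *begun* if play reaches it with no earlier rejection, and *passed* if it is then completed and accepted. Every run is begun with probability at least $1/60$.

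During a run, track the best acceptance probability that a prover could achieve from the current transcript against fair coins. Set this quantity to zero if the game ends before the run is complete. It starts at no more than $1/2$, and messages cannot increase it. The sign in round $t$ increases it in expectation by at most $|b_t|/2$. Hence, for each run,

$$
\Pr[\text{begun but not passed}]\ge\frac1{120}-\frac12\sum_{t\text{ in the run}}\mathbb E|b_t|.
$$

These $120n$ events are disjoint. Summing gives $1\ge n-n/2\ge60$, a contradiction. So $\mathsf{OPT}<3/4-\epsilon$, and taking $v=3/4$ completes the reduction. ∎
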